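# Reachable Intercept Angles under Acceleration Bounds with Higher-Order Missile Dynamics and Nonlinear Kinematics

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the acceleration command restricts the angles at which a target with known motion can be intercepted. Azaryahu and Shaferman recently obtained the limiting angles in closed form for linearized kinematics, zero-order missile dynamics, and a monotonic geometry term. Their result is extended here to dynamics of arbitrary order and to nonlinear kinematics. In the linearized model, single-switch commands produce the limiting angles for every monotonic polynomial geometry if and only if the missile step response is, up to sign, positive and log-concave. For constant geometry, the same condition on the ramp response is necessary and sufficient. Closed-form limits follow in both cases. For nonlinear kinematics with a free intercept time, explicit sufficient conditions on the closing geometry, turn rates, and missile response are given under which the angles reachable within a given horizon form an interval. Each endpoint is attained by exactly one trajectory, which has at most one switch. These conditions hold in the benchmark engagement of the earlier work for any chain of first-order lags totaling at most 0.11 s. With ideal dynamics, its nonlinear limits are approximately −13.4° and 89.0°, compared with the linear predictions of −13.0° and 83.9°.

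## I. Introduction

A commanded intercept angle is useful only if some admissible command achieves it together with a zero miss. The set of such angles is a property of the engagement, and it limits the performance of every guidance law.

Optimal intercept-angle laws for arbitrary linear missile dynamics were derived, without a hard command bound, by Ryoo, Cho, and Tahk [1] and by Shaferman and Shima [2]. Conditions for interception with bounded commands, but without an angle demand, were studied by Hayoun and Shima [3] and by Nahum and Shaferman [4]. Azaryahu and Shaferman [5] combined the two requirements. For a linearized zero-order model with a monotonic miss influence function, they showed that the reachable angles form an interval bounded by two single-switch commands. Their argument needs a constant angle influence function, and they left the limits for higher-order dynamics undetermined.

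With nonlinear kinematics, an ideal missile is a Dubins vehicle [6]. Its fixed-time reachable set is bounded by six types of controls and was described by Patsko and Fedotov [7]. Minimum-time interception at a prescribed angle was studied by Zheng and Chen [8] and by Buzikov and Galyaev [9]. These works assume an instantaneous turn response. Removing that assumption can change the solution structure: with angular-acceleration control, Sussmann [10] found optimal paths with infinitely many switches.

The present work strengthens the reachability result of [5] in two ways.

1. Theorem 1 identifies exactly which linear dynamics retain the single-switch structure, both for constant geometry and for all monotonic geometries, and gives their limiting angles.
2. Theorem 2 removes the linearization, the fitted geometry coefficients, and the time-to-go estimate. Under Assumptions 1 and 2 below, it gives a necessary and sufficient condition for interception and the exact set of reachable angles. The assumptions restrict the geometry, the turn rates, and the shape and lag of the missile response, but not its order.

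Several tools are borrowed. The comparison argument of Sec. III.A is that of Neyman and Pearson [11]. The link between log-concavity and sign changes belongs to total positivity [12], which was applied to linear systems in [13] and to switch counts in [14]. Single-switch boundaries for two-state linear systems with real eigenvalues appear in [15]. The main additional step is an estimate that excludes a second switch along a nonlinear trajectory, even though the geometry and the intercept time depend on the command.

Section II gives the models. Sections III and IV treat the linearized and nonlinear problems, and Sec. V applies the results. Conclusions and two appendices follow.

## II. Model Derivation

### A. Nonlinear Kinematics and Missile Dynamics

The missile and target have positions $P_M=(x_M,y_M)$ and $P_T=(x_T,y_T)$, constant speeds, and velocities

$$
v_M=V_M(\cos\gamma_M,\ \sin\gamma_M),\qquad v_T=V_T(-\cos\gamma_T,\ \sin\gamma_T)
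$$

The axes are chosen so that $P_M(0)=0$ and $\gamma_M(0)=0$. The function $\gamma_T$ is known and continuously differentiable. The intercept angle is the real number $\chi=\gamma_M(t_f)+\gamma_T(t_f)$, where $t_f$ is the intercept time. The missile obeys

$$
\dot\gamma_M=\frac{a_M}{V_M},\qquad \dot{\mathbf x}_M=\mathbf A_M\mathbf x_M+\mathbf b_Mu,\qquad a_M=\mathbf c_M^T\mathbf x_M+d_Mu \tag{1}
$$

A command is admissible if it is measurable and $|u|\le u_{\max}$. Commands that agree almost everywhere are identified.

Let $G_M\not\equiv0$ be the transfer function from $u$ to $a_M$, and define

$$
g(\xi)=\mathbf c_M^Te^{\mathbf A_M\xi}\mathbf b_M,\qquad h(\xi)=d_M+\int_0^\xi g,\qquad q(\xi)=\int_0^\xi h
$$

Thus $h$ and $q$ are the step and ramp responses, and both are analytic. The sign of $u$ is chosen so that $h>0$ for small $\xi>0$.

### B. Linearized Model

In the model of [5], the final time is fixed, and the missile acceleration is projected normal to the initial line of sight by a nonzero polynomial $K_M(\xi)$ in the time-to-go $\xi$. The lateral axis is oriented so that $K_M>0$ for small $\xi>0$. The miss and angle influence functions of [5, Eq. (19)] can be written as

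$$
\tilde B_1=-p,\qquad \tilde B_2=\frac{h}{V_M},\qquad p=h*f',\qquad f(\xi)=\xi K_M(\xi)
$$

where $*$ denotes convolution on $[0,\xi]$. Let $Z_1$ and $Z_2$ be the zero-effort miss and angle. A command intercepts at the angle $\chi$ precisely when

$$
\int_0^{t_{go}}p\,u\,d\xi=Z_1,\qquad \chi=Z_2+\frac1{V_M}\int_0^{t_{go}}h\,u\,d\xi \tag{2}
$$

For small $\xi>0$, $p$ is positive, and $h/p\to+\infty$ as $\xi\downarrow0$. The case solved in [5] is $h\equiv1$ with $f$ strictly increasing.

## III. Reachability in the Linearized Model

### A. The Reachable Demands

By Eq. (2), interception is possible if and only if $|Z_1|\le u_{\max}\int|p|$. By convexity, the reachable angles then form an interval. If equality holds, the only intercepting command is one of $\pm u_{\max}\operatorname{sgn}p$.

For real $\kappa$, let $u_\kappa=u_{\max}\operatorname{sgn}(h-\kappa p)$. The function $h-\kappa p$ is analytic and nonzero, so it has finitely many zeros in $[0,t_{go}]$. Any admissible $u$ with $\int pu=\int pu_\kappa$ satisfies

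$$
\int_0^{t_{go}} h\,(u_\kappa-u)\,d\xi=\int_0^{t_{go}}(h-\kappa p)(u_\kappa-u)\,d\xi\ge0
$$

with equality only for $u=u_\kappa$. Hence $u_\kappa$ is the unique angle-maximizing command for $Z_1=\int pu_\kappa$.

This integral is continuous and nonincreasing in $\kappa$, and it tends to $\pm u_{\max}\int|p|$ as $\kappa\to\mp\infty$. Every intermediate $Z_1$ is therefore obtained. The minimizing command for $Z_1$ is the negative of the maximizing command for $-Z_1$. This determines both limits for any dynamics and geometry, although the commands may switch many times.

### B. The Extreme Commands

The model is said to have the *single-switch property* if, for every $Z_1$ that permits interception, both limiting angles are attained by bang-bang commands with at most one switch. This property is equivalent to

$$
p\ge0\ \text{ on }(0,t_{go}),\qquad h/p\ \text{ is nonincreasing on }\{\xi\in(0,t_{go}):p(\xi)>0\} \tag{3}
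$$

Sufficiency follows directly from Sec. III.A. For necessity, uniqueness implies that each $u_\kappa$ switches at most once. Since $h-\kappa p$ is positive near zero, it cannot be negative at some $\xi_1$ and positive at some $\xi_2>\xi_1$. If $p(\xi_2)<0$, a small $\xi_1$ and a large $\kappa$ would produce this pattern. If $p>0$ at both points and $(h/p)(\xi_1)<(h/p)(\xi_2)$, any $\kappa$ between the two ratios would produce it. This proves (3).

One identity will be used repeatedly. Let $F$ be analytic, and positive and log-concave on an interval with left endpoint zero. For continuous $k\ge0$,

$$
\left(\frac{F*k}{F}\right)'(\xi)=\frac{1}{F(\xi)}\left\{F(0)k(\xi)+\int_0^\xi\left[\frac{F'(s)}{F(s)}-\frac{F'(\xi)}{F(\xi)}\right]F(s)\,k(\xi-s)\,ds\right\}\ge0 \tag{4}
$$

The inequality is strict when $k>0$, because either $F(0)>0$ or $F'/F\to+\infty$ at zero.

### C. The Limiting Commanded Angles

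**Theorem 1.** *Consider the linearized model with missile dynamics of any order and a fixed $t_{go}>0$.*

*(a) For constant $K_M$, the single-switch property holds if and only if $q$ is positive and log-concave on $(0,t_{go})$.*

*(b) The property holds for every polynomial $K_M$ with $\xi K_M(\xi)$ strictly increasing on $[0,t_{go}]$ if and only if $h$ is positive and log-concave on $(0,t_{go})$.*

*(c) Let $\mathcal Q_1(\xi)=-\int_0^\xi p$. Whenever the property holds, interception is possible if and only if $|Z_1|\le u_{\max}|\mathcal Q_1(t_{go})|$. The reachable angles then form $[\chi^-,\chi^+]$, where*

$$
\chi^\pm=Z_2\pm\frac{u_{\max}}{V_M}\left[2q(\xi^\pm)-q(t_{go})\right],\qquad
\mathcal Q_1(\xi^\pm)=\frac{\mathcal Q_1(t_{go})}2\mp\frac{Z_1}{2u_{\max}} \tag{5}
$$

*Each root $\xi^\pm$ is unique in $[0,t_{go}]$.*

*Proof.* (a) Here $p=K_Mq$ and $h/p=q'/(K_Mq)$. Condition (3) excludes a zero of $q$ in $(0,t_{go})$, because $q'/q\to+\infty$ immediately to its right. It therefore reduces to positivity and log-concavity of $q$.

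(b) If $h$ is positive and log-concave, then $p>0$, and Eq. (4) with $F=h$ and $k=f'$ gives (3).

Conversely, fix $d\in(0,t_{go})$ and define polynomials $f_n$ by

$$
f_n(0)=0,\qquad f_n'(s)=c_n\left[1-\frac{(s-d)^2}{4t_{go}^2}\right]^n,\qquad \int_0^{t_{go}}f_n'=1
$$

Each $f_n(\xi)/\xi$ is an allowed geometry. The kernels $f_n'$ concentrate at $d$, so $(h*f_n')(\xi)\to h(\xi-d)$ for $d<\xi<t_{go}$. Since $d$ is arbitrary, the first part of (3) gives $h\ge0$.

It follows that $p>0$ for every allowed geometry. The ratio $h/p$ is then nonnegative, nonincreasing, analytic, and nonconstant, so it cannot vanish in $(0,t_{go})$. Hence $h>0$. Passing to the limit in the second part of (3) shows that $h(\xi)/h(\xi-d)$ is nonincreasing. Thus $(h'/h)(\xi)\le(h'/h)(\xi-d)$ whenever $0<d<\xi<t_{go}$, which is log-concavity.

(c) By (3), $\mathcal Q_1$ is strictly decreasing. The maximizing command equals $+u_{\max}$ for $\xi<\xi^+$ and $-u_{\max}$ for $\xi>\xi^+$, and the minimizing command has the opposite signs. Substitution in Eq. (2) gives Eq. (5). ∎

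For $G_M=1$, $q(\xi)=\xi$, and Eq. (5) becomes the result of [5].

## IV. Reachability in the Nonlinear Engagement

### A. Assumptions

Interception is now sought at any time in a horizon $[0,\bar t\,]$. Throughout this section, $\mathbf A_M$ is Hurwitz (or absent), and $\mathbf x_M(0)$ is zero or was produced from rest by an earlier admissible command. Define

$$
N=|d_M|+\int_0^\infty|g|,\qquad \omega=\frac{Nu_{\max}}{V_M},\qquad \varepsilon(s)=\frac1N\int_s^\infty|g|
$$

The convolution formula for Eq. (1) bounds the turn rate and the free response from any instant:

$$
|\dot\gamma_M|\le\omega,\qquad |\mathbf c_M^Te^{\mathbf A_Ms}\mathbf x_M(t)|\le V_M\,\omega\,\varepsilon(s) \tag{6}
$$

Let $|\gamma_T|\le\Gamma$ and $|\dot\gamma_T|\le\omega_T$ on the horizon. Write $\Theta=\omega\bar t$, $\nu=V_T/V_M$, $\ell=q/h$, and $\cos_*z=\cos(\min\{z,\pi\})$.

**Assumption 1 (closing geometry).** $\Theta<\pi$, and

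$$
x_T>0\ \text{ and }\ \frac{d}{dt}|P_T|<V_M\cos\frac\Theta2\ \text{ on }[0,\bar t\,],\qquad |P_T(\bar t)|<\frac{2V_M}{\omega}\sin\frac\Theta2
$$

Two lag constants enter the second assumption. When $h>0$ and $\ell'>0$ on $(0,\bar t\,]$, define a signed measure on $[0,\xi]$ by

$$
m_\xi(ds)=\frac1{h(\xi)}\left[dh(s)-\frac{g(\xi)}{h(\xi)}\,h(s)\,ds\right]
$$

where $dh$ includes an atom of mass $d_M$ at zero. Its total mass is $1-gq/h^2=\ell'(\xi)$. With $M_\xi(s)=m_\xi((s,\xi])$, set

$$
\tau_v=\sup_{0<\xi\le\bar t}\frac1{\ell'(\xi)}\int_0^\xi|M_\xi(s)|\,ds,\qquad
\tau_H=\sup_{0<\xi\le\bar t}\left[\ell(\xi)\varepsilon(\xi)+\int_0^\xi\varepsilon\right]
$$

Both constants depend only on $G_M$ and $\bar t$. They are finite: if $h\sim c\,\xi^n$ at zero, then $\ell\to0$, $\ell'\to1/(n+1)$, and $m_\xi$ has bounded total variation there.

**Assumption 2 (turn and lag margin).** At least one of the following holds.

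*(a) Monotonic response.* The step response is nondecreasing and log-concave on $(0,\infty)$ and tends to one. Its total lag $\tau=\int_0^\infty(1-h)$ satisfies

$$
(3+\nu)\,\omega\tau<\mathcal M\triangleq\min_{0\le\beta\le\alpha\le\Theta-\beta}\left[\cos\beta+\nu\cos_*(\alpha+\Gamma)-\frac{\omega_T}{\omega}(\Theta-\alpha-\beta)\right] \tag{7}
$$

*(b) Possibly overshooting response.* $h>0$ and $\ell'>0$ on $(0,\bar t\,]$, and

$$
(1+\nu)\,\omega\tau_v+(1+\omega\tau_v)\left[\omega\tau_H+\omega_T\,\ell(\bar t)\right]<\cos\Theta+\nu\cos_*(\Theta+\Gamma) \tag{8}
$$

In case (a), Eq. (4) with $F=h$ and $k=1$ gives $\ell'>0$, so the lag constants are defined in both cases. The requirement $\ell'>0$ is a strict form of the ramp-response condition in Theorem 1(a). For fixed dynamics of type (b) and a fixed horizon, inequality (8) holds for all sufficiently small $\omega$ and $\omega_T$ if $1+\nu\cos_*\Gamma>0$. Case (a) permits large turns, as Sec. V shows.

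### B. Geometric Estimates

Fix an admissible command. For $0\le t<t'\le\bar t$ and $\beta=\omega(t'-t)/2$, Appendix A proves the following *chord estimate*. The chord $P_M(t')-P_M(t)$ has length at least $(2V_M/\omega)\sin\beta$, and it makes an angle of at most $\beta$ with both $v_M(t)$ and $v_M(t')$.

Let $J$ denote rotation by $+90^\circ$. For $0\le t<t_f\le\bar t$ and $\xi=t_f-t$, define

$$
E(t)=\frac1{h(\xi)}\int_0^\xi h(s)\,v_M(t+s)\,ds,\qquad v_R=v_M(t_f)-v_T(t_f)
$$

The vector $E(t)$ is a lever arm: to first order, a command impulse at time $t$ rotates the terminal position and heading about the point $P_M(t_f)-E(t)$. It satisfies $|E(t)|\le V_M\ell(\xi)$, so $E(t)\to0$ as $t\uparrow t_f$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $v_R\cdot E(t)>0$ for $0\le t<t_f$.*

*(ii) Suppose that $0\le t_1<t_2<t_f$ and that a unit vector $\lambda$ satisfies $\lambda\cdot JE(t_1)=\lambda\cdot JE(t_2)$. Then, for at least one $i\in\{1,2\}$,*

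$$
\left|\lambda\cdot[v_M(t_i)-v_T(t_f)]\right|>V_M\left[\omega\tau_H+\omega_T\,\ell(t_f-t_2)\right] \tag{9}
$$

*Proof.* Define $\bar v(t)=-\dot E(t)/\ell'(\xi)$. Differentiating $E$ and then integrating by parts gives

$$
\bar v(t)=\frac1{\ell'(\xi)}\int_{[0,\xi]}v_M(t+s)\,m_\xi(ds)=v_M(t)+\frac1{\ell'(\xi)}\int_0^\xi M_\xi(s)\,\dot v_M(t+s)\,ds
$$

Hence $|\bar v(t)-v_M(t)|\le V_M\omega\tau_v$. For every $t'\in[0,t_f]$, it follows that

$$
\frac{\bar v(t)\cdot[v_M(t')-v_T(t_f)]}{V_M^2}\ge\cos[\gamma_M(t)-\gamma_M(t')]+\nu\cos[\gamma_M(t)+\gamma_T(t_f)]-(1+\nu)\omega\tau_v \tag{10}
$$

In the setting of (ii), Rolle's theorem gives $t_*\in(t_1,t_2)$ with $\lambda\cdot J\bar v(t_*)=0$. Thus $\bar v(t_*)=\pm|\bar v(t_*)|\lambda$.

*Case (b).* By Eq. (8), the right-hand side of Eq. (10) always exceeds $(1+\omega\tau_v)[\omega\tau_H+\omega_T\ell(\bar t)]\ge0$. Taking $t'=t_f$ and using $E(t)=\int_t^{t_f}\ell'(t_f-s)\bar v(s)\,ds$ proves (i). Taking $t=t_*$ and $t'=t_i$, and using $|\bar v|\le V_M(1+\omega\tau_v)$, proves (ii).

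*Case (a).* Here $N=1$, $\varepsilon=1-h$, and $\ell(\xi)\le\xi$. Since $\varepsilon$ is nonincreasing, $\tau_H\le2\tau$.

Write $m_\xi=k\,dh$, where $k(0)=1/h(\xi)$ and

$$
k(s)=\frac1{h(\xi)}\left[1-\frac{(g/h)(\xi)}{(g/h)(s)}\right],\qquad 0<s\le\xi
$$

If $g(\xi)=0$, take $k\equiv1/h(\xi)$. Log-concavity makes $k$ nonnegative and nonincreasing. Consequently $m_\xi\ge0$, $|\bar v|\le V_M$, and

$$
M_\xi(s)\le k(s)[1-h(s)],\qquad \ell'(\xi)-M_\xi(s)\ge k(s)h(s)
$$

Eliminating $k(s)$ gives $M_\xi(s)\le\ell'(\xi)[1-h(s)]$, so $\tau_v\le\tau$.

For (ii), let $t_i$ be the nearer of $t_1,t_2$ to $t_*$. Put $\alpha=\omega t_*$ and $\beta=\omega|t_i-t_*|$. Then $\beta\le\alpha$ and $\alpha+\beta\le\omega t_2\le\Theta$. Equations (7) and (10) give

$$
\frac{\bar v(t_*)\cdot[v_M(t_i)-v_T(t_f)]}{V_M^2}>2\omega\tau+\frac{\omega_T}\omega(\Theta-\alpha-\beta)\ge\omega\tau_H+\omega_T\,\ell(t_f-t_2)
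$$

Together with $|\bar v|\le V_M$, this is Eq. (9).

For (i), let $e$ be the unit direction of $P_M(t_f)-P_M(t')$, where $t'<t_f$. Put $\beta=\omega(t_f-t')/2$ and $\alpha=\omega t'+\beta$, so that $\beta\le\alpha\le\Theta-\beta$. By the chord estimate, $e$ is within $\beta$ of $v_M(t_f)$ and within $\alpha$ of the positive $x$-axis. Therefore

$$
e\cdot v_R\ge V_M[\cos\beta+\nu\cos_*(\alpha+\Gamma)]\ge V_M\mathcal M>0
$$

Finally, $h(\xi)E(t)=\int_{[0,\xi]}[P_M(t_f)-P_M(t+s)]\,dh(s)$ is a positive combination of such chords. ∎

### C. The Reachable Demands

By the chord estimate, $d|P_M|/dt\ge V_M\cos(\Theta/2)$ on $(0,\bar t\,]$ and $|P_M(\bar t)|\ge(2V_M/\omega)\sin(\Theta/2)$. Under Assumption 1, the difference $|P_M|-|P_T|$ therefore starts negative, has a positive derivative, and ends positive. It has exactly one zero $t_f(u)\in(0,\bar t)$. Define

$$
Y(u)=y_M(t_f(u))-y_T(t_f(u)),\qquad \chi(u)=\gamma_M(t_f(u))+\gamma_T(t_f(u))
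$$

At that instant, both vehicles lie on the same semicircle in $x>0$. Thus $u$ intercepts within the horizon if and only if $Y(u)=0$.

Weak-* convergence of admissible commands implies uniform convergence of $\gamma_M$ and $P_M$. Hence $t_f$, $Y$, and $\chi$ are continuous on the weak-* compact set of admissible commands.

Along a line segment of commands, $t_f$ and $Y$ are continuously differentiable by the implicit function theorem. A variation $\delta u$ produces $\delta\gamma_M=(h*\delta u)/V_M$, and hence, at the fixed time $t_f$,

$$
\delta P_M=\frac1{V_M}\,J\int_0^{t_f}h(t_f-t)\,E(t)\,\delta u(t)\,dt
$$

At an intercepting command, let $n=(n_x,n_y)=P_M(t_f)/|P_M(t_f)|$. Differentiating $|P_M|=|P_T|$ shows that $\delta P_M+v_R\,\delta t_f$ is perpendicular to $n$, so it equals $(\delta Y/n_x)Jn$. Its scalar product with $Jv_R$ yields

$$
\delta Y=\frac{n_x}{V_M\,(n\cdot v_R)}\int_0^{t_f}h(t_f-t)\,[v_R\cdot E(t)]\,\delta u(t)\,dt \tag{11}
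$$

Here $n_x>0$, and $n\cdot v_R$ is the positive derivative of $|P_M|-|P_T|$. By Lemma 1(i), the weight of $\delta u(t)$ is positive for all $t<t_f$.

**Lemma 2.** *Under Assumptions 1 and 2, let $u$ intercept and let $\tilde u\ge u$ be admissible. Then either $\tilde u=u$ on $[0,t_f(u)]$ or $Y(\tilde u)>0$. For $\tilde u\le u$, the same holds with $Y(\tilde u)<0$.*

*Proof.* Suppose that $\tilde u\ge u$ differs from $u$ on $[0,t_f(u)]$, and put $u_\theta=u+\theta(\tilde u-u)$. By Eq. (11), $Y(u_\theta)>0$ for small $\theta>0$. At a first subsequent zero $\theta_1\le1$, the derivative would be nonpositive. Equation (11) would then force $\tilde u=u$ on $[0,t_f(u_{\theta_1})]$. The trajectories of $u$ and $u_{\theta_1}$ would coincide up to that time, giving $t_f(u)=t_f(u_{\theta_1})$, a contradiction. The case $\tilde u\le u$ is the same with reversed signs. ∎

Lemma 2 shows that interception requires

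$$
Y(-u_{\max})\le0\le Y(+u_{\max}) \tag{12}
$$

Conversely, suppose that (12) holds. Every continuous, pointwise ordered family joining the two constant commands then contains an intercepting command. By Lemma 2, all its intercepting members coincide up to intercept. *Each such family therefore contains exactly one intercepting trajectory.*

This also shows that the reachable angles form an interval, although the intercepting commands need not form a convex set. Given intercepting commands $u_0$ and $u_1$, consider

$$
u_{\theta,z}=u_{\max}\operatorname{sat}\left[\frac{(1-\theta)u_0+\theta u_1}{u_{\max}}+z\right],\qquad 0\le\theta\le1,\quad -2\le z\le2
$$

For fixed $\theta$, this is an ordered family joining the constant commands, so it determines one intercept angle $\hat\chi(\theta)$. The graph of $\hat\chi$ is a continuous image of the compact set $\{(\theta,z):Y(u_{\theta,z})=0\}$. A function with a compact graph is continuous, so $\hat\chi$ takes every value between $\chi(u_0)$ and $\chi(u_1)$. By weak-* compactness, the interval of reachable angles contains its endpoints.

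### D. The Extreme Commands

Consider the two ordered families

$$
u_s^\pm(t)=\begin{cases}\mp u_{\max}&0\le t<s\\ \pm u_{\max}&s\le t\le\bar t\end{cases}\qquad 0\le s\le\bar t \tag{13}
$$

Let $u$ maximize $\chi$ among the intercepting commands. It is shown next that $u$ coincides up to intercept with some $u_s^+$.

Since $0<t_f<\bar t$, the maximum principle with free final time applies [16, Chap. 8]. The Hamiltonian is

$$
\mathcal H=\lambda\cdot v_M+\phi\,\frac{a_M}{V_M}+\boldsymbol\psi^T(\mathbf A_M\mathbf x_M+\mathbf b_Mu)
$$

The principle provides constants $(\lambda,\mu)\ne0$, with $\mu\ge0$, and costates satisfying

$$
\dot\phi=-\lambda\cdot Jv_M,\qquad \phi(t_f)=\mu,\qquad \boldsymbol\psi^T(t)=\frac1{V_M}\int_t^{t_f}\phi(t')\,\mathbf c_M^Te^{\mathbf A_M(t'-t)}\,dt'
$$

The command maximizes $\mathcal H$ almost everywhere, and the maximized Hamiltonian has on $[0,t_f]$ the constant value

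$$
\mathcal H^*=\lambda\cdot v_T(t_f)-\mu\,\dot\gamma_T(t_f) \tag{14}
$$

After integration by parts, the coefficient of $u$ in $\mathcal H$ is

$$
\frac1{V_M}\left[d_M\phi(t)+\int_t^{t_f}g(t'-t)\phi(t')\,dt'\right]=\frac{h(t_f-t)}{V_M}\,S(t),\qquad S(t)=\mu+\lambda\cdot JE(t)
$$

Suppose that $S$ has two zeros $t_1<t_2$ in $[0,t_f)$. Then $\lambda\ne0$, and the multipliers may be scaled so that $|\lambda|=1$. This gives $|\dot\phi|\le V_M$ and $|\mu|\le V_M\ell(t_f-t_i)$ for both $i$.

Let $a_i(t)=\mathbf c_M^Te^{\mathbf A_M(t-t_i)}\mathbf x_M(t_i)$ be the free response from $t_i$. The command drops out of the Hamiltonian at $t_i$, so

$$
\mathcal H^*-\lambda\cdot v_M(t_i)=\frac1{V_M}\left[\phi(t_i)a_i(t_i)+\int_{t_i}^{t_f}\phi\,\dot a_i\,dt\right]=\frac1{V_M}\left[\mu\,a_i(t_f)-\int_{t_i}^{t_f}\dot\phi\,a_i\,dt\right]
$$

By Eq. (6), the last expression has magnitude at most $V_M\omega\tau_H$. Equation (14) then gives

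$$
\left|\lambda\cdot[v_M(t_i)-v_T(t_f)]\right|\le V_M\left[\omega\tau_H+\omega_T\,\ell(t_f-t_2)\right],\qquad i=1,2
$$

which contradicts Lemma 1(ii). Thus $S$ has at most one zero in $[0,t_f)$. In particular, singular arcs and chattering are excluded.

If $\mu>0$, then $S>0$ near $t_f$, and $u$ coincides with some $u_s^+$ up to intercept. If $\mu=0$, evaluating Eq. (14) at $t_f$ gives $\lambda\cdot v_R=0$. Then $S$ is a nonzero multiple of $v_R\cdot E$ and has no zero, by Lemma 1(i). The command is constant and coincides with $u_0^+$ or $u_{\bar t}^+$.

For a minimizing command, the same argument applies with $\mu\le0$ and gives a member of the family $u_s^-$.

### E. The Limiting Commanded Angles

Sections IV.C and IV.D together prove the main result.

**Theorem 2.** *Consider the nonlinear engagement of Sec. IV.A, with missile dynamics of any order, under Assumptions 1 and 2.*

*(a) Interception within $[0,\bar t\,]$ is possible if and only if (12) holds.*

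*(b) In that case, each of the two families (13) contains exactly one intercepting trajectory. If their intercept angles are $\chi^-$ and $\chi^+$, the angles reachable by all admissible commands are exactly $[\chi^-,\chi^+]$.*

*(c) Each limiting angle is attained only by the corresponding command in (13), up to the intercept time.*

Lemma 2 also shows that $Y(u_s^\pm)$ changes sign at most once as $s$ varies. Each limit is therefore found by bisection in the single variable $s$.

## V. Examples

### A. Missile Dynamics

Appendix B verifies two families of arbitrary order. The first is

$$
G_M(s)=\prod_{i=1}^n\frac{1+\eta_i\tau_is}{1+\tau_is},\qquad \tau_i>0,\quad 0\le\eta_i<1,\quad n\ge0 \tag{15}
$$

Its step response is positive, nondecreasing, and log-concave, with total lag $\tau=\sum(1-\eta_i)\tau_i$. Equation (5) thus holds for every monotonic geometry and every time-to-go, and Assumption 2(a) reduces to inequality (7).

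The second family is

$$
G_M(s)=\frac{\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2}\prod_{i=1}^n\frac1{1+\tau_is},\qquad \tau_i>0,\quad \frac13\le\zeta<1,\quad n\ge0 \tag{16}
$$

It has $h>0$ and $\ell'>0$ on $(0,\infty)$. Equation (5) thus holds for constant geometry and every time-to-go, and Assumption 2(b) reduces to inequality (8).

For $n=0$, the step response of (16) has a strict local minimum. By Theorem 1(b), some monotonic geometry requires more than one switch once $t_{go}$ passes that minimum. Parts (a) and (b) of the theorem therefore describe different classes of dynamics.

### B. The Benchmark Engagement

The engagement of [5] is head-on, with $P_T(0)=(2000,0)$ m, $V_M=500$ m/s, and $V_T=300$ m/s. Its accelerations are $u_{\max}=40g_0$ and $a_T=5g_0$, with $g_0$ taken here as 9.81 m/s². For $\bar t=3$ s,

$$
\omega=0.7848\ \mathrm{s^{-1}},\quad \omega_T=0.1635\ \mathrm{s^{-1}},\quad \Theta=2.3544,\quad \Gamma=0.4905,\quad \nu=0.6
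$$

With $R_T=V_T/\omega_T$, the target path is $P_T=(2000-R_T\sin\omega_Tt,\ R_T[1-\cos\omega_Tt])$. On the horizon, $x_T>0$ and

$$
P_T\cdot v_T=V_T(R_T\sin\omega_Tt-2000\cos\omega_Tt)<0
$$

Also, $|P_T(3)|<1157$ m, whereas $(2V_M/\omega)\sin(\Theta/2)>1176$ m. Assumption 1 therefore holds.

Since $\Theta+\Gamma<\pi$, the truncation in Eq. (7) is inactive. The minimized function is concave in $\beta$, so its minimum lies on an edge of the triangular domain.

- On $\beta=0$, its minimum is at the only stationary point, $\alpha\approx2.30$, and exceeds 0.42.
- On each of the other two edges, its trigonometric part is a unit-frequency sinusoid in $\beta$. This sinusoid is positive at both ends of an interval shorter than $\pi$, so it is positive and concave throughout. The minimum is therefore at a vertex.

The three vertex values are approximately 1.039, 0.426, and 0.3255, so $\mathcal M>0.325$. For $\tau\le0.11$ s, the left-hand side of Eq. (7) is below 0.311. Theorem 2 thus applies to every missile of the form (15) with a total lag of at most 0.11 s.

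For ideal dynamics and $t\ge s$, the commands $u_s^\pm$ give $\gamma_M=\pm\omega(t-2s)$ and

$$
x_M=\frac{V_M}\omega\left[2\sin\omega s+\sin\omega(t-2s)\right],\qquad y_M=\mp\frac{V_M}\omega\left[1-2\cos\omega s+\cos\omega(t-2s)\right]
$$

Table 1 lists the rounded numerical solutions of $P_M=P_T$.

**Table 1. Limiting trajectories for ideal missile dynamics**

| Command | Switch time (s) | Intercept time (s) | Nonlinear limit | Linear prediction [5] |
|---|---|---|---|---|
| $u_s^-$ | 0.905 | 2.663 | −13.4° | −13.0° |
| $u_s^+$ | 0.666 | 2.740 | 89.0° | 83.9° |

The bounded guidance law of [5] was reported to meet its tolerances from about −11.5° to 85°. That range exceeds the linear upper prediction but lies inside the nonlinear interval. By Theorem 2, its ends are about 2° and 4° short of the limits for exact interception by any admissible command within the horizon.

## VI. Conclusions

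The single-switch description of the reachable intercept angles extends beyond zero-order dynamics. In the linearized model, its validity is decided by positivity and log-concavity of the ramp response for constant geometry, and of the step response for all monotonic geometries. Under explicit closing, turn-rate, and lag conditions, the same description is exact for the nonlinear engagement with a free intercept time.

The nonlinear conditions are sufficient and are not claimed to be necessary. Step responses that change sign are covered only by the linear analysis of Sec. III, and the target motion is assumed known throughout.

## Appendix A: Chord Estimate

These are elementary bounds of Schur type for curves of bounded curvature. Let $\beta=\omega(t'-t)/2<\pi/2$. Projecting the chord on the velocity direction at the middle instant gives

$$
|P_M(t')-P_M(t)|\ge V_M\int_{-\beta/\omega}^{\beta/\omega}\cos\omega s\,ds=\frac{2V_M}\omega\sin\beta
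$$

Next, let $\Delta(s)=\gamma_M(t+s)-\gamma_M(t)$, so that $|\Delta(s)|\le\omega s\le2\beta$. Then

$$
\sin(\omega s-\beta)-\sin(\pm\Delta-\beta)=2\cos\left(\frac{\omega s\pm\Delta}2-\beta\right)\sin\frac{\omega s\mp\Delta}2\ge0
$$

The first term has zero integral over $[0,t'-t]$. Hence $\cos\beta\,\left|\int\sin\Delta\right|\le\sin\beta\int\cos\Delta$, which places the chord within $\beta$ of $v_M(t)$. Reversing time gives the bound at $t'$.

## Appendix B: Verification of the Missile Dynamics

### A. Real Poles and Zeros

Log-concavity for (15) is a case of the convolution theorem for monotone hazard rates [17]. A direct proof follows by induction from $h\equiv1$.

Suppose that $h$ is positive, nondecreasing, and log-concave, and append a factor with parameters $\eta_i,\tau_i$. Let $k(\xi)=e^{-\xi/\tau_i}/\tau_i$ and $z=(h*k)/h$. Then $0<z<1$, and $z$ is increasing by Eq. (4). The new step response $\tilde h=\eta_ih+(1-\eta_i)\,h*k$ satisfies

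$$
\frac{\tilde h'}{\tilde h}=\frac{\eta_i\,h'/h+(1-\eta_i)(1-z)/\tau_i}{\eta_i+(1-\eta_i)z}
$$

The numerator is nonnegative and nonincreasing, and the denominator is positive and increasing. Thus $\tilde h$ has the same three properties. The total lag is $-G_M'(0)=\sum(1-\eta_i)\tau_i$.

### B. An Underdamped Pair

Consider (16) first with $n=0$, and scale time so that $\omega_n=1$. Put $\omega_d=\sqrt{1-\zeta^2}$ and $\rho=\zeta/\omega_d\ge1/\sqrt8$. Then $g=e^{-\zeta\xi}\sin(\omega_d\xi)/\omega_d$. The extrema of $h$ are $1-(-1)^je^{-j\pi\rho}$, $j\ge1$, so $h>0$.

On $(0,\pi/\omega_d)$, $g$ is positive and log-concave. Equation (4), applied with $k=1$ first to $g$ and then to $h$, gives $\ell'>0$ there. Wherever $g\le0$, $\ell'=1-gq/h^2\ge1$.

At all remaining points, $\xi>2\pi/\omega_d>1/\zeta$ and $g>0$. The differential equation of the ramp response gives $q=\xi-2\zeta h-g<\xi$. Since $\xi e^{-\zeta\xi}$ decreases for $\xi>1/\zeta$,

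$$
gq\le2\pi(1+\rho^2)e^{-2\pi\rho}<0.77,\qquad h^2\ge(1-e^{-2\pi\rho})^2>0.79
$$

Both bounds are weakest at $\rho=1/\sqrt8$. Hence $\ell'>0$ everywhere.

Finally, appending a first-order lag gives $\tilde h=h*k>0$ and $\tilde q=q*k$, with $\tau_i/\tilde\ell=q/\tilde q-1$. The function $q$ is log-concave because $q'/q=1/\ell$. Equation (4) gives $(\tilde q/q)'>0$, and therefore $\tilde\ell'>0$.

## References

[1] Ryoo, C.-K., Cho, H., and Tahk, M.-J., "Optimal Guidance Laws with Terminal Impact Angle Constraint," *Journal of Guidance, Control, and Dynamics*, Vol. 28, No. 4, 2005.

[2] Shaferman, V., and Shima, T., "Linear Quadratic Guidance Laws for Imposing a Terminal Intercept Angle," *Journal of Guidance, Control, and Dynamics*, Vol. 31, No. 5, 2008.

[3] Hayoun, S. Y., and Shima, T., "Necessary Conditions for 'Hit-to-Kill' in Missile Interception Engagements," *Journal of Guidance, Control, and Dynamics*, Vol. 41, No. 4, 2018, pp. 916–928.

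[4] Nahum, O., and Shaferman, V., "Optimal Ground-to-Air Interception with Time-Varying Acceleration Bounds," arXiv:2606.15105, 2026.

[5] Azaryahu, Y., and Shaferman, V., "Optimal Guidance with Terminal Intercept-Angle Constraints and Acceleration Bounds," arXiv:2609.28381, 2026.

[6] Dubins, L. E., "On Curves of Minimal Length with a Constraint on Average Curvature, and with Prescribed Initial and Terminal Positions and Tangents," *American Journal of Mathematics*, Vol. 79, No. 3, 1957.

[7] Patsko, V. S., and Fedotov, A. A., "Analytic Description of a Reachable Set for the Dubins Car," *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, Vol. 26, No. 1, 2020, pp. 182–197.

[8] Zheng, Y., and Chen, Z., "Time-Optimal Guidance for Intercepting Moving Targets with Impact-Angle Constraints," arXiv:2101.02881, 2021.

[9] Buzikov, M. E., and Galyaev, A. A., "Minimum-Time Lateral Interception of a Moving Target by a Dubins Car," *Automatica*, Vol. 135, 2022.

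[10] Sussmann, H. J., "The Markov–Dubins Problem with Angular Acceleration Control," *Proceedings of the 36th IEEE Conference on Decision and Control*, 1997.

[11] Neyman, J., and Pearson, E. S., "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Philosophical Transactions of the Royal Society A*, Vol. 231, 1933.

[12] Karlin, S., *Total Positivity*, Stanford University Press, 1968.

[13] Grussler, C., and Sepulchre, R., "Strongly Unimodal Systems," arXiv:1811.03986, 2018.

[14] Grussler, C., Roth, C., and Tong, K., "On System Operators with Variation Bounding Properties," arXiv:2409.20275, 2024.

[15] Nguyen, S., Cortés, J., and Kramer, B., "Reachability Analysis for Design Optimization," arXiv:2603.15865, 2026.

[16] Vinter, R., *Optimal Control*, Birkhäuser, 2000.

[17] Barlow, R. E., Marshall, A. W., and Proschan, F., "Properties of Probability Distributions with Monotone Hazard Rate," *Annals of Mathematical Statistics*, Vol. 34, No. 2, 1963.
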